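# Lipschitz Stability in $L^r$, $r<1$, of Vector-Valued Multi-Bang Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-bang control is meant to take values in a given finite set $M\subset\mathbb R^m$. After convex relaxation, the optimal state depends Lipschitz continuously on the target. On singular arcs, however, the known stability results for the control give only weak convergence.

We consider coercive second-order elliptic systems with constant coefficients, such as linearised elasticity, on bounded Lipschitz domains in two or three dimensions. For every finite $M$ we prove that the control is globally Lipschitz continuous in $L^r$, for some $r\in(0,1)$, under $H^2$-perturbations of the target. It is therefore Hölder continuous in $L^1$ and $L^2$ under such perturbations. Nothing is assumed about the solution, and the estimate is uniform in the Moreau–Yosida parameter.

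Conversely, for a compact set $M$ and zero control costs, such a Lipschitz estimate holds only if the convex hull of $M$ is a polytope.

## 1. Introduction

A device that can only be switched on or off is operated by a bang-bang control. If it has several settings, one arrives at the multi-bang controls of Clason and Kunisch [4]. The thesis [T] carries their approach over to the planar elasticity equation with eight admissible force vectors. We study the general form of that problem,

$$\min_{u\in L^2(\Omega,\mathbb R^m)}\ \frac\alpha2\|y-z\|_{L^2}^2+\int_\Omega g(u)\,dx+\frac\gamma2\|u\|_{L^2}^2\qquad\text{s.t. } Ay=u. \tag{1.1}$$

Here $\alpha>0$, and $g$ is the convex envelope of a cost that is finite exactly on $M$. The case $\gamma=0$ is the relaxed multi-bang problem, and $\gamma>0$ gives its Moreau–Yosida regularization.

By Theorems 6.2 and 6.3 of [T], the solution is unique, and the state and the adjoint state are Lipschitz functions of $z$. For the control they give weak continuity, and local constancy where the adjoint state stays away from the switching set. Clason, Tameling and Wirth [5, 6] treat arbitrary finite sets $M$. They prove weak convergence of the controls, and strong convergence without a rate where the adjoint state determines the control. They also show that strong stability under $L^2$-perturbations of $z$ fails whenever the *singular arc* $\{u\notin M\}$ has positive measure [5, Cor. 3.2, Prop. 3.4, Cor. 3.7].

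In the same spirit, Domínguez Corella and Wachsmuth [8] show for affine problems that $L^1$-stability under general linear perturbations is equivalent to the bang-bang property. The rates in [3, 7, 13] need structural or growth conditions on the unknown solution. For ordinary differential equations, Felgenhauer [9] obtains $L^1$-stability of scalar bang-singular-bang controls under higher-order optimality conditions.

Our aim is a quantitative estimate for the control that includes singular arcs. Let $\Omega$ be a bounded Lipschitz domain in dimension two or three, and let $A$ be coercive with constant coefficients. For every finite $M$ we find $r\in(0,1)$ and $C$ such that

$$\|u_1-u_2\|_{L^r}\le C\|z_1-z_2\|_A,\qquad \|\zeta\|_A:=\|\zeta\|_{L^2}+\|A\zeta\|_{L^1}, \tag{1.2}$$

for all targets $z_1,z_2\in L^2$ (Theorem 5.3). Here $\|w\|_{L^r}=(\int_\Omega|w|^r)^{1/r}$, and $\|\zeta\|_A=\infty$ if $A\zeta\notin L^1$. Only the difference of the targets has to be regular, and $\|\zeta\|_A\le C\|\zeta\|_{H^2}$. The constants do not depend on $\alpha$, on $\gamma$ or on the costs.

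The estimate depends on the geometry of $M$. For compact $M$, zero costs and $\gamma=0$, it holds for some $r>0$ if and only if $\operatorname{co}M$ is a polytope (Theorem 5.6). For the problem of [T] it fails when $r>1/2$, and $\|\cdot\|_A$ cannot be replaced by an $H^s$-norm with $s<2$ (Theorem 5.7). We do not determine the best exponent $r$.

In the scalar case, $y=z$ holds on the singular arc [4]. This identity is false for vector-valued controls [T, Sect. 6.3]. We work instead with a fourth-order system for the difference of two adjoint states, and argue by induction on the number of directions in which the control can switch. The small exponent arises by gaining a fixed fraction of every cube. This idea is modelled on Lin's $W^{2,\varepsilon}$-estimate [12] as presented in [1, Ch. 7]. Measuring smoothness by local polynomial approximation goes back to Calderón and Zygmund [2].

Section 2 describes the state equation, and Section 3 lists the classical results we use. Section 4 proves the estimate for fourth-order systems. Section 5 applies it to the control problem, and Section 6 derives convergence rates for the Moreau–Yosida regularization.

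## 2. The State Equation

Throughout, $n\in\{2,3\}$, $m\ge1$, and $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain. For constant matrices $B_{ij}\in\mathbb R^{m\times m}$ put

$$Ay=-\sum_{i,j}B_{ij}\partial_i\partial_jy,\qquad A^*y=-\sum_{i,j}B_{ij}^T\partial_i\partial_jy,\qquad a(y,v)=\sum_{i,j}\int_\Omega B_{ij}\partial_jy\cdot\partial_iv\,dx .$$

The operators act on distributions. We assume that $a$ is coercive on a closed subspace $\mathcal H$ with $H_0^1\subset\mathcal H\subset H^1(\Omega,\mathbb R^m)$. By Korn's inequality this covers the Lamé operator

$$Ay=-2\mu\operatorname{div}\epsilon(y)-\lambda\operatorname{grad}\operatorname{div}y,\qquad\mu>0,\ \lambda\ge0,$$

for a body that is clamped on a part of its boundary of positive measure and is traction free elsewhere.

The state $Su\in\mathcal H$ is defined by $a(Su,v)=(u,v)_{L^2}$ for all $v\in\mathcal H$. The operator $S$ and its $L^2$-adjoint $S^*$ are bounded from $L^2$ to $\mathcal H$. For $f\in L^2$ and $\varphi\in C_c^\infty(\Omega,\mathbb R^m)$ we have

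$$ASf=A^*S^*f=f,\qquad SA\varphi=S^*A^*\varphi=\varphi. \tag{2.1}$$

Coercivity on $H_0^1$ implies the Legendre–Hadamard condition, so $A(\xi)=\sum B_{ij}\xi_i\xi_j$ is invertible for $\xi\ne0$. Hence the fourth-order operator $L:=AA^*$ has the positive definite symbol $L(\xi)=A(\xi)A(\xi)^T$.

## 3. Elliptic Estimates and Singular Integrals

We set $\kappa=4+n/2$, so that $n<\kappa<6$. For a subspace $W\subset\mathbb R^m$, let $\pi_W$ be the orthogonal projection onto $W$. Let $L_W$ be the operator $\pi_WL$ acting on $W$-valued functions. Its symbol is positive definite on $W$. We use three classical facts.

**(F1) Interior regularity** [10]. If $A^*q\in L^2_{\rm loc}$, then $q\in H^2_{\rm loc}$. If $L_Wv=0$ in $B(x,d)$, then $v$ is smooth there and
$$\sup_{B(x,d/2)}|\nabla^4v|\le Cd^{-\kappa}\|v\|_{L^2(B(x,d))}.$$

**(F2) Fundamental solution.** The operator $L_W$ has a fundamental solution $\Gamma=\Gamma_0+\Gamma_1\log|\cdot|$. Here $\Gamma_0$ is smooth outside the origin, $\Gamma_1$ is a polynomial, and both are homogeneous of degree $4-n$. This follows from [11, Thm. 7.1.20], applied to $\det L_W$, and Cramer's rule.

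In particular, $\Gamma$ is locally bounded, and $\nabla^k\Gamma$ is homogeneous of degree $4-n-k$ outside the origin for $k\ge3$. By the divergence theorem, $\nabla^4\Gamma$ has mean zero on spheres about the origin.

**(F3) Maximal operators** [15, Chs. I, II]. The Hardy–Littlewood maximal operator $\mathfrak M$ and the maximal singular integral
$$\mathfrak KG(x)=\sup_{\varepsilon>0}\Big|\int_{|x-y|\ge\varepsilon}\nabla^4\Gamma(x-y)G(y)\,dy\Big|$$
are of weak type $(1,1)$.

## 4. Fourth-Order Systems with Sign Conditions

Cubes are half-open and parallel to the axes. The side length of $Q$ is $\ell(Q)$. For $t>1$, $tQ$ is the open concentric cube of side length $t\ell(Q)$. We write $Q_0=[0,1)^n$.

**Definition 4.1.** Let $E\subset\mathbb R^m\setminus\{0\}$ be finite. An *$E$-solution* on an open set $U$ consists of $q\in H^2(U,\mathbb R^m)$, $F\in L^1(U,\mathbb R^m)$ and scalar functions $w_e\in L^1(U)$, $e\in E$, such that

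$$Lq+w=F,\qquad w=\sum_{e\in E}w_e\,e,\qquad w_e\,(e\cdot q)\ge0\ \text{ a.e. for every } e\in E .$$

If $3Q\subset U$, we put
$$N_Q(q,F)=\ell(Q)^{-\kappa}\|q\|_{L^2(3Q)}+\ell(Q)^{-n}\|F\|_{L^1(3Q)}.$$

**Theorem 4.2.** There are $r\in(0,1/6)$ and $C$, depending only on $A$ and $E$, such that every $E$-solution on $3Q$ satisfies
$$\Big(\frac1{|Q|}\int_Q|w|^r\,dx\Big)^{1/r}\le C\,N_Q(q,F).$$

The definition is invariant under the rescaling
$$(q,w_e,F)\mapsto N^{-1}(\ell^{-4}q,\,w_e,\,F)(x_0+\ell\,\cdot),\qquad N,\ell>0 .$$
It therefore suffices to consider *normalised* $E$-solutions, that is, those on $3Q_0$ with $N_{Q_0}\le1$. We prepare the proof with three lemmas. Since $n\le3$, we may always take $q$ continuous.

**Lemma 4.3.** There is $C_0>0$, depending only on $A$, such that every $E$-solution on $3Q$ satisfies, for $x,x'\in2Q$ and $\ell=\ell(Q)$,
$$|q(x)|\le C_0\ell^4N_Q,\qquad |q(x)-q(x')|\le C_0\ell^4N_Q\,\big(|x-x'|/\ell\big)^{1/4}.$$

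*Proof.* Let the solution be normalised. Fix $\eta\in C_c^\infty(3Q_0)$ with $0\le\eta\le1$ and $\eta=1$ on $2Q_0$. Put $X=\|\eta^2A^*q\|_{L^2}$ and $Y=1+\|\eta\nabla q\|_{L^2}$. Plancherel's theorem and the product rule give
$$\|\eta^2q\|_{H^2}+\|\eta^2\Delta q\|_{L^2}\le C(X+Y).$$

Since $H^2\hookrightarrow L^\infty$, we may test the equation with $\eta^4q$. As $w\cdot q\ge0$, this yields
$$X^2\le CXY+\|F\|_{L^1}\|\eta^2q\|_{L^\infty}\le CXY+C(X+Y).$$
Thus $X\le CY$. Integration by parts now gives
$$\|\eta\nabla q\|_{L^2}^2\le\|q\|_{L^2}\big(\|\eta^2\Delta q\|_{L^2}+C\|\eta\nabla q\|_{L^2}\big)\le CY.$$
Hence $Y\le C$ and $\|\eta^2q\|_{H^2}\le C$. The embedding $H^2\hookrightarrow C^{0,1/4}$ finishes the proof. ∎

Let $V=\operatorname{span}E$ and $W=V^\perp$. Let $\mathcal P$ be the space of $W$-valued polynomials of degree at most three. The sign conditions involve only $P:=\pi_Vq$, and $LT=0$ for $T\in\mathcal P$. So replacing $q$ by $q-T$ gives another $E$-solution with the same $w$, $F$ and $P$.

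For a normalised $E$-solution and a dyadic cube $R\subset Q_0$, define
$$N(R)=\min_{T\in\mathcal P}N_R(q-T,F).$$
Let $\mathcal R$ be the family of maximal dyadic cubes $R\subset Q_0$ with
$$\sup_R|P|>C_0\,\ell(R)^4, \tag{4.1}$$
and let $Z=Q_0\setminus\bigcup_{R\in\mathcal R}R$. By Lemma 4.3, $Q_0\notin\mathcal R$. The parent of a cube in $\mathcal R$ violates (4.1), and so does every dyadic subcube of $Q_0$ that meets $Z$. Hence
$$|P|\le16\,C_0\ell(R)^4\ \text{ on }R\in\mathcal R,\qquad P=0\ \text{ on }Z. \tag{4.2}$$

The next lemma transfers this information from $P$ to the remaining components of $q$. It accounts for the coupling in the system.

**Lemma 4.4.** There is $C_1$, depending only on $A$ and $V$, with the following property. For every normalised $E$-solution there is a measurable $\Phi:Q_0\to[1,\infty]$ with $\int_{Q_0}\Phi^{1/6}\le C_1$ such that
$$N(R)\le\Phi(x)$$
whenever $R\subsetneq Q_0$ is dyadic, $x\in R$, and either $R\in\mathcal R$ or $x\in Z$.

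*Proof.* Extend $P$ and $F$ by zero outside $3Q_0$, and put $G=\pi_WF$. Let $\mathcal T:L^2(\mathbb R^n,V)\to L^2(\mathbb R^n,\mathbb R^m)$ be the Fourier multiplier with symbol
$$b\mapsto b-L_W(\xi)^{-1}\pi_WL(\xi)b .$$
It is bounded and satisfies $\pi_V\mathcal Tf=f$ and $\pi_WL\mathcal Tf=0$. Since $\pi_Ww=0$, we can write
$$q=\mathcal TP+\Gamma*G+v_0\quad\text{on }3Q_0,$$
where $v_0$ is $W$-valued, $L_Wv_0=0$ and $\|v_0\|_{L^2(3Q_0)}\le C$. If $W=\{0\}$, the last two terms are absent.

Fix $R$ and $x$ as in the statement, and let $\rho=\ell(R)$. Then $3R\subset2Q_0\cap B(x,4\rho)$. We estimate the three terms in the seminorm
$$[v]=\rho^{-\kappa}\min_{T\in\mathcal P}\|v-T\|_{L^2(3R)}.$$
If $v$ is smooth and $W$-valued on $3R$, Taylor's theorem gives $[v]\le C\sup_{3R}|\nabla^4v|$. In particular, $[v_0]\le C$ by (F1).

*The term $\mathcal TP$.* If $f$ vanishes on $B(x,d)$ for some $d\ge0$, then
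$$[\mathcal Tf]\le C\max(d,\rho)^{-\kappa}\|f\|_{L^2}. \tag{4.3}$$
For $d\le8\rho$ this follows from the boundedness of $\mathcal T$. For $d>8\rho$, the function $\mathcal Tf$ is $W$-valued on $B(x,d)$ and is annihilated by $L_W$ there, so (F1) applies.

Put $P_J=P1_J$ for $J\in\mathcal R$, and $P_{Q_0}=P1_{\mathbb R^n\setminus Q_0}$. By (4.2), $P$ is the $L^2$-convergent sum of these functions, and $\|P_J\|_{L^2}\le C\ell(J)^\kappa$. If $J\ne R$, then $P_J$ vanishes on $B(x,\operatorname{dist}(x,\partial J))$. If $J=R$, we use (4.3) with $d=0$. Summation gives
$$[\mathcal TP]\le C\Psi(x),\qquad \Psi(x):=\sum_{J\in\mathcal R\cup\{Q_0\}}\Big(\frac{\ell(J)}{\operatorname{dist}(x,\partial J)}\Big)^{\kappa}\ge1 .$$

The function $\Psi$ is a variant of the Marcinkiewicz integral [15, Ch. I]. Split each summand into its parts on $3J$ and outside $3J$. Since $\kappa<6$, the $1/6$-th power of the first part has integral at most $C|J|$. Since $\kappa>n$, the second part itself has integral at most $C|J|$. As $\sum|J|\le2$ and $t\mapsto t^{1/6}$ is subadditive and concave, we obtain $\int_{Q_0}\Psi^{1/6}\le C$.

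*The term $\Gamma*G$.* Write $G=G_1+G_2$ with $G_1=G1_{B(x,8\rho)}$. For $|y|\le12\rho$, (F2) gives
$$|\Gamma(y)-\Gamma_1(y)\log\rho|=\rho^{4-n}|\Gamma(y/\rho)|\le C\rho^{4-n}.$$
Since $\Gamma_1*G_1\in\mathcal P$, it follows that
$$[\Gamma*G_1]\le C\rho^{-n}\|G_1\|_{L^1}\le C\,\mathfrak MF(x).$$
For $x'\in B(x,4\rho)$, the bound on $\nabla^5\Gamma$ gives
$$|\nabla^4(\Gamma*G_2)(x')|\le\mathfrak KG(x)+C\rho\int_{|x-y|\ge8\rho}\frac{|G(y)|}{|x-y|^{n+1}}\,dy\le\mathfrak KG(x)+C\,\mathfrak MF(x).$$

Finally, $\rho^{-n}\|F\|_{L^1(3R)}\le C\,\mathfrak MF(x)$. We can thus take $\Phi=C(\Psi+\mathfrak MF+\mathfrak KG)$. The bound on $\int_{Q_0}\Phi^{1/6}$ follows from the estimate for $\Psi$, from (F3) and from $\|F\|_{L^1}\le1$. ∎

**Lemma 4.5.** Let $E\ne\emptyset$. There is $\tau>0$ such that for every $b\in V\setminus\{0\}$ some unit vector $\nu\in V$ has the following property. Every $e\in E$ with $e\cdot\nu\ne0$ satisfies
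$$|e\cdot\nu|\ge\tau\qquad\text{and}\qquad(e\cdot\nu)(e\cdot b')>0\ \text{ for all }b'\in V\text{ with }|b'-b|\le\tau|b|.$$

*Proof.* For a unit vector $\nu\in V$, let $O_\nu$ be the set of $b'\in V$ with $(e\cdot\nu)(e\cdot b')>0$ whenever $e\in E$ and $e\cdot\nu\ne0$. This cone contains $\nu$, and it is open in $V$ because $E$ is finite. Finitely many $O_\nu$ cover the unit sphere of $V$. By compactness there is $\tau>0$ such that each closed $\tau$-ball in $V$ centred on the sphere lies in one of them. Decrease $\tau$ below the finitely many nonzero numbers $|e\cdot\nu|$ that occur. ∎

*Proof of Theorem 4.2.* We use induction on the number of elements of $E$. For $E=\emptyset$ we have $w=0$. Let $E\neq\emptyset$, and assume the theorem for all proper subsets of $E$. By Jensen's inequality it then holds for all of them with a common constant and every exponent $r\le r_0$, for some $r_0<1/6$.

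Let $r\le r_0$ and take a normalised $E$-solution. All constants below are independent of this solution.

*Step 1: the set $Z$.* Fix a smooth function of integral one with compact support in the interior of $Q_0$. Let $\varphi_R$ be its rescaling to $R$, again of integral one. Since $w=F-L(q-T)$ for every $T\in\mathcal P$, we have $|\int w\varphi_R|\le CN(R)$. Let $R$ shrink to a Lebesgue point of $w$ in $Z$. Lemma 4.4 gives $|w|\le C\Phi$ a.e. on $Z$, and so
$$\int_Z|w|^r\le C. \tag{4.4}$$

*Step 2: subcubes with fewer directions.* Put $K_0=(2C_1)^6$. Call $R\in\mathcal R$ *good* if $N(R)\le K_0$, and *bad* otherwise. The bad cubes lie in $\{\Phi>K_0\}$, so their total measure is at most $1/2$. Fix an integer $j\ge2$ with
$$K_0\,(5\cdot2^{-j})^{1/4}\le\tau .$$

Let $R$ be good, and let $T\in\mathcal P$ realise $N(R)$. Choose $x_R\in R$ with $|P(x_R)|>C_0\ell(R)^4$. Let $R^*$ be the dyadic cube of side length $2^{-j}\ell(R)$ that contains $x_R$. Then $4R^*\subset2R\cap B(x_R,5\ell(R^*))$. Lemma 4.3, applied to $q-T$ on $3R$, shows that
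$$|P-P(x_R)|\le\tau|P(x_R)|\quad\text{on }4R^*.$$

Take $\nu$ from Lemma 4.5 for $b=P(x_R)$, and put $E'=\{e\in E:e\cdot\nu=0\}$. This is a proper subset of $E$, because $\nu\in\operatorname{span}E$. For $e\in E\setminus E'$, the function $e\cdot q=e\cdot P$ has the strict sign of $e\cdot\nu$ on $4R^*$. Hence $w_e(e\cdot\nu)\ge0$ there, and
$$\tau\sum_{e\in E\setminus E'}|w_e|\le w\cdot\nu=\big(F-L(q-T)\big)\cdot\nu\quad\text{on }4R^*.$$

Integrate this against a standard nonnegative cut-off function that is supported in $4R^*$ and equals one on $3R^*$, and move $L$ onto the cut-off. Since $N(R)\le K_0$ and $j$ is fixed, the function $w^+=\sum_{e\in E\setminus E'}w_ee$ satisfies
$$\|w^+\|_{L^1(3R^*)}\le C|R^*|.$$

Therefore $q-T$, $F-w^+$ and $(w_e)_{e\in E'}$ form an $E'$-solution on $3R^*$ with $N_{R^*}(q-T,F-w^+)\le C$. The induction hypothesis bounds $w-w^+$, and Jensen's inequality bounds $w^+$. Together they give
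$$\int_{R^*}|w|^r\le C|R^*|. \tag{4.5}$$

*Step 3: the remaining cubes.* Let $\mathcal J$ consist of the bad cubes and, for each good $R$, of its dyadic subcubes of side length $2^{-j}\ell(R)$ other than $R^*$. Let $U$ be their union. Since $Z$ and the good cubes together have measure at least $1/2$,
$$|U|\le1-2^{-jn-1}.$$
For a subcube $J\in\mathcal J$ of a good cube $R$ we have $3J\subset3R$, and hence $N(J)\le2^{j\kappa}N(R)$. Lemma 4.4 thus gives
$$\bar N(J):=\max(1,N(J))\le2^{j\kappa}\Phi(x)\qquad\text{for all }x\in J\in\mathcal J .$$

For $t\ge1$, let $\Lambda(t)$ be the supremum of $\int_{Q_0}\min(|w|,t)^r$ over all normalised $E$-solutions. Clearly $\Lambda(t)\le t^r<\infty$. On $3J$ we subtract the polynomial that realises $N(J)$ and rescale with $N=\bar N(J)$. Since $\bar N(J)\ge1$, this yields
$$\int_J\min(|w|,t)^r\le\bar N(J)^r\int_J\min\big(|w|/\bar N(J),t\big)^r\le\Lambda(t)\,\bar N(J)^r|J| .$$

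By Hölder's inequality,
$$\sum_{J\in\mathcal J}\bar N(J)^r|J|\le2^{j\kappa r}\int_U\Phi^r\le2^{j\kappa r}C_1^{6r}\big(1-2^{-jn-1}\big)^{1-6r}=:\vartheta(r).$$
The numbers $j$ and $C_1$ do not depend on $r$, so $\vartheta(r)\to1-2^{-jn-1}$ as $r\to0$. Fix $r\le r_0$ with $\vartheta(r)<1$.

Adding (4.4) and (4.5) and taking the supremum, we obtain
$$\Lambda(t)\le C+\vartheta(r)\Lambda(t).$$
Thus $\Lambda(t)\le C/(1-\vartheta(r))$ for all $t$. Monotone convergence as $t\to\infty$ proves the theorem. ∎

**Corollary 4.6.** Let $U\subset\Omega$ be open, and put $\delta_U=\operatorname{dist}(\cdot,\mathbb R^n\setminus U)$. If $(q,F,(w_e))$ is an $E$-solution on every open $U'\Subset U$, then
$$\int_U|w|^r\le C\big(\|q\|_{L^2(U)}+\|F\|_{L^1(U)}\big)^r\int_U\delta_U^{-\kappa r},$$
where $C$ depends only on $A$, $E$ and $\operatorname{diam}\Omega$. For $U=\Omega$ the last integral is finite.

*Proof.* Decompose $U$ into Whitney cubes $Q$ with $3Q\Subset U$ and with $\delta_U$ comparable to $\ell(Q)$ on $Q$. On each of them,
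$$N_Q\le C\ell(Q)^{-\kappa}\big(\|q\|_{L^2(U)}+\|F\|_{L^1(U)}\big).$$
Apply Theorem 4.2 and sum. The last claim follows from $\kappa r<1$ and the bound $|\{x\in\Omega:\delta_\Omega(x)\le t\}|\le Ct$ for Lipschitz domains. ∎

## 5. Multi-Bang Control Problem

Let $M\subset\mathbb R^m$ be nonempty and compact, and let $c:M\to\mathbb R$ be continuous. Put
$$h(p)=\max_{v\in M}\big(v\cdot p-c(v)\big),\qquad g=h^*.$$
Then $g$ is the convex envelope of $c$, extended by $+\infty$ outside $M$. Its domain is $\operatorname{co}M$, and $g^*=h$. The subdifferential $\partial h(p)$ is the convex hull of the maximisers $v$, which we call *active* at $p$.

The problem of [T] is obtained for the planar Lamé operator and
$$M=\{-1,1\}^2\cup\{-2,2\}^2,\qquad c(v)=|v|_\infty,\qquad h(p)=\max\big(|p|_1-1,\ 2|p|_1-2\big). \tag{5.1}$$

### 5.1. Optimality System

The first statement is standard; compare [T, Thms. 6.1, 6.2] and [5, Sect. 2].

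**Lemma 5.1.** Let $\alpha>0$, $\gamma\ge0$ and $z\in L^2$. Problem (1.1) has exactly one solution $u$, and it is characterised by
$$p=\alpha S^*(z-Su),\qquad u\in\partial h(p-\gamma u)\ \text{ a.e.} \tag{5.2}$$

*Proof.* The functional is proper and lower semicontinuous, and its domain is bounded. It is strictly convex because $S$ is injective. By the sum rule, $u$ is optimal if and only if $p-\gamma u\in\partial g(u)$ a.e. Since $g^*=h$, this is (5.2). ∎

For finite $M$, the monotonicity of (5.2) splits into finitely many scalar sign conditions.

**Lemma 5.2.** Let $M$ be finite. There is a finite set $E\subset\mathbb R^m\setminus\{0\}$, depending only on $M$, with the following property. If $\gamma\ge0$ and measurable functions satisfy $u_i\in\partial h(p_i-\gamma u_i)$ a.e. for $i=1,2$, then
$$u_1-u_2=\sum_{e\in E}w_e\,e,\qquad w_e\;e\cdot(p_1-p_2)\ge0\ \text{ a.e.},$$
with bounded measurable functions $w_e$.

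*Proof.* For $\emptyset\ne I\subset M$ let $V_I=\operatorname{span}(I-I)$. Let $E$ consist of the nonzero elements of $M-M$, an orthonormal basis of each $V_I$, and the negatives of these vectors. We first show, at a fixed point of the domain, that
$$u_1-u_2\in\operatorname{cone}\{e\in E:e\cdot(p_1-p_2)\ge0\}. \tag{5.3}$$

Let $\gamma=0$. Write $u_1=\sum s_kv_k$ and $u_2=\sum t_lv_l'$ as convex combinations of values active at $p_1$ and $p_2$, respectively. Then
$$u_1-u_2=\sum_{k,l}s_kt_l(v_k-v_l'),$$
and $(v_k-v_l')\cdot(p_1-p_2)\ge0$ by monotonicity of $\partial h$. This proves (5.3).

Let $\gamma>0$. For each $p\in\mathbb R^m$, the inclusion $u\in\partial h(p-\gamma u)$ has exactly one solution $u=H_\gamma(p)$, the Yosida approximation. Hence the closed convex polyhedra
$$D_I=\{b+\gamma u:\ \text{all }v\in I\text{ are active at }b,\ u\in\operatorname{co}I\}$$
cover $\mathbb R^m$. For two points $p=b+\gamma u$ and $p'=b'+\gamma u'$ of $D_I$, we have $b-b'\perp V_I$ and $u-u'\in V_I$. Therefore
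$$H_\gamma(p)-H_\gamma(p')=\gamma^{-1}\pi_{V_I}(p-p').$$

Cut the segment from $p_2$ to $p_1$ into finitely many pieces, each contained in one $D_I$. This writes $u_1-u_2$ as a nonnegative combination of the vectors $\pi_{V_I}(p_1-p_2)$. Expanding these in the chosen bases proves (5.3).

By Carathéodory's theorem for cones, a linearly independent subset of the generators suffices in (5.3). For each linearly independent subset of $E$, the set of points at which it can be used in this way is measurable. Choose at each point the first such subset in a fixed enumeration. The coefficients are then given by one of finitely many linear functions of $u_1-u_2$, so they are bounded and measurable. ∎

### 5.2. Stability of the Solution

**Theorem 5.3.** Let $A$ and $\Omega$ be as in Section 2, and let $M$ be finite. There are $r\in(0,1)$, depending only on $A$ and $M$, and $C$, depending in addition on $\Omega$, $a$ and $\mathcal H$, such that the following holds. For all costs $c$, all $\alpha>0$, all $\gamma\ge0$ and all $z_1,z_2\in L^2(\Omega,\mathbb R^m)$, the solutions of (1.1) satisfy
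$$\|u_1-u_2\|_{L^r}\le C\|z_1-z_2\|_A .$$
Consequently,
$$\|u_1-u_2\|_{L^1}+\|u_1-u_2\|_{L^2}^2\le C\|z_1-z_2\|_A^{\,r}.$$

*Proof.* Put $\zeta=z_1-z_2$, $w=u_1-u_2$ and
$$q=(p_1-p_2)/\alpha=S^*(\zeta-Sw).$$
We may assume $A\zeta\in L^1$. Lemma 5.2 gives $(\zeta-Sw,Sw)_{L^2}=(q,w)_{L^2}\ge0$. It follows that $\|\zeta-Sw\|_{L^2}\le\|\zeta\|_{L^2}$, and hence $\|q\|_{L^2}\le C\|\zeta\|_{L^2}$.

By (2.1) and (F1), $q\in H^2_{\rm loc}$ and
$$Lq+w=A\zeta .$$
With $E$ and $w_e$ from Lemma 5.2, this is an $E$-solution on every open $U'\Subset\Omega$. Corollary 4.6 gives the first estimate. The second follows from $|w|\le\operatorname{diam}M$. ∎

### 5.3. Structure of the Solution

For $\gamma=0$, write $u_z$ for the solution and $\Sigma(z)=\{x\in\Omega:u_z(x)\notin M\}$ for its singular arc. Targets with $|\Sigma(z)|=0$ are dense in $L^2$ [5, Cor. 3.7]. In contrast, a singular arc of positive measure survives all perturbations that are small enough in $\|\cdot\|_A$.

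**Corollary 5.4.** Let $M$ be finite and $\gamma=0$.

a) For $t>0$, the set $\{\operatorname{dist}(u_{z_1},M)\ge t\}\setminus\Sigma(z_2)$ has measure at most $Ct^{-r}\|z_1-z_2\|_A^r$.

b) If $|\Sigma(z_k)|=0$ for all $k$ and $\|z_k-z\|_A\to0$, then $|\Sigma(z)|=0$.

c) If $|\Sigma(z_1)|=|\Sigma(z_2)|=0$, then $|\{u_{z_1}\ne u_{z_2}\}|\le C\|z_1-z_2\|_A^r$.

*Proof.* On the set in a) we have $|u_{z_1}-u_{z_2}|\ge t$, so Chebyshev's inequality and Theorem 5.3 apply. Part b) follows from a) for the pair $(z,z_k)$ by letting first $k\to\infty$ and then $t\to0$. For c), apply Chebyshev's inequality at the smallest distance between distinct points of $M$. ∎

### 5.4. Limits of the Stability Estimate

In this section $\gamma=0$, and $\alpha>0$ is fixed. As in [T, Sect. 6.3] and [5, Prop. 3.6], we construct targets from prescribed controls and adjoint states.

**Lemma 5.5.** Let $q\in C_c^\infty(\Omega,\mathbb R^m)$, and let $u_1,u_2$ be measurable with $u_1\in\partial h(\alpha q)$ and $u_2\in\partial h(0)$ a.e. Then $u_1,u_2$ are the solutions for two targets that satisfy
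$$\|z_1-z_2\|_A\le C_s\|u_1-u_2+Lq\|_{L^s}.$$
This holds for $s=2$, and for every $s>1$ if $n=2$.

*Proof.* Take $z_1=Su_1+A^*q$ and $z_2=Su_2$. By (2.1), system (5.2) holds with $p_1=\alpha q$ and $p_2=0$. Moreover, $z_1-z_2=S(u_1-u_2+Lq)$. For the stated $s$, the space $L^s$ embeds into $L^1$ and into the dual of $\mathcal H$. ∎

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. After a translation we may assume that $0\in\Omega$ and $\chi=1$ near $0$.

**Theorem 5.6.** Let $M$ be compact, $c=0$ and $\gamma=0$. Then (1.2) holds for some $r>0$, some $C$ and all targets if and only if $K=\operatorname{co}M$ is a polytope.

*Proof.* If $K$ is a polytope, replacing $M$ by the vertex set of $K$ does not change $h$. So Theorem 5.3 applies.

Conversely, assume (1.2). We may suppose that $r\le1$ and that $K$ is not a single point. Let $v$ be an exposed point of $K$, so that $\partial h(\nu)=\{v\}$ for some $\nu$. Given $v_1,v_2\in K$, put
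$$\bar v=\tfrac12(v_1+v_2),\qquad b=\tfrac12(v_1-v_2),\qquad d=L(\xi_0)^{-1}b,$$
where $\xi_0$ is the first unit vector of $\mathbb R^n$. For $k\in\mathbb N$ define
$$\nu_k=\nu+k^{-3}\sin(kx_1)\,d,\qquad q=k^{-1}\chi\,\nu_k,\qquad u_2=\bar v+\chi\sin(kx_1)\,b .$$

Let $u_1$ be a measurable selection of $\partial h(\nu_k)$. Since $h$ is positively homogeneous and $\partial h(0)=K$, Lemma 5.5 applies. Upper semicontinuity of $\partial h$ gives $u_1\to v$ uniformly as $k\to\infty$. Moreover, $Lq=\chi\sin(kx_1)b+O(1/k)$. Hence, uniformly in $\Omega$,
$$u_1-u_2+Lq=v-\bar v+o(1),\qquad u_1-u_2=v-\bar v-\chi\sin(kx_1)\,b+o(1).$$

We have $\liminf_k\int_\Omega|\chi\sin(kx_1)|^r\ge\frac12\int_\Omega\chi^2>0$. So (1.2) implies $|b|\le C|v-\bar v|$, with $C$ independent of $v,v_1,v_2$. In terms of $\xi=v_1-v$ and $\eta=v_2-v$, this reads $|\xi-\eta|\le C|\xi+\eta|$. Therefore
$$|\xi|\le C'|\xi+\eta|. \tag{5.4}$$
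By scaling, (5.4) holds for all $\xi,\eta$ in the convex cone $K_v$ generated by $K-v$.

Consider the convex hull of the unit vectors of $K_v$. Each of its points is a convex combination of at most $m+1$ such vectors, so one coefficient is at least $1/(m+1)$. By (5.4), the point has norm at least $c_0=1/((m+1)C')$. Separation yields a unit vector $n_v$ with
$$n_v\cdot\xi\ge c_0|\xi|\qquad\text{for all }\xi\in K_v .$$

For distinct exposed points $v,v'$ it follows that $(n_v-n_{v'})\cdot(v'-v)\ge2c_0|v'-v|$. Hence $|n_v-n_{v'}|\ge2c_0$, and $K$ has only finitely many exposed points. By Straszewicz's theorem [14, Thm. 18.6], a compact convex subset of $\mathbb R^m$ is the closed convex hull of its exposed points. Thus $K$ is a polytope. ∎

**Theorem 5.7.** Consider the planar Lamé operator with the data (5.1) and $\gamma=0$.

a) Estimate (1.2) is false for every $r>1/2$.

b) There are smooth targets $z_k$ that tend to $0$ in $H^s$ for every $s<2$, while $\|u_{z_k}-u_0\|_{L^r}\not\to0$ for every $r>0$.

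*Proof.* Near the origin we have $h=|\cdot|_1-1$. In particular, $\partial h(0)=[-1,1]^2$. Let $\mathbf e=(1,0)^T$.

a) Choose an odd function $\beta\in C_c^\infty(-1,1)$ with $\beta\not\equiv0$, $|\beta|\le1$ and $t\beta(t)\ge0$. Define $\psi$ by
$$\psi'''(t)=-\int_{-\infty}^t\beta,\qquad\psi(0)=\psi'(0)=\psi''(0)=0 .$$
Then $\psi'''$ is nonnegative and supported in $(-1,1)$. Hence $\psi''$ is bounded and $t\psi(t)\ge0$. For small $\varepsilon>0$, Lemma 5.5 applies to
$$q=(\lambda+2\mu)^{-2}\varepsilon^4\chi\,\psi(x_1/\varepsilon)\,\mathbf e,\qquad u_1=(\operatorname{sgn}x_1,\,1)^T,\qquad u_2=u_1-\chi\,\beta(x_1/\varepsilon)\,\mathbf e .$$

The derivatives of $\varepsilon^4\psi(x_1/\varepsilon)$ up to order two are $O(\varepsilon^2)$ on $\Omega$. The third derivative is $O(\varepsilon)$ and is supported in $\{|x_1|<\varepsilon\}$. The term of $Lq$ that contains the fourth derivative cancels $u_1-u_2$. Thus
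$$|u_1-u_2+Lq|\le C\big(\varepsilon\,1_{\{|x_1|<\varepsilon\}}+\varepsilon^2\big),$$
and $\|z_1-z_2\|_A\le C_s\varepsilon^{1+1/s}$ for every $s>1$. On the other hand, $\|u_1-u_2\|_{L^r}\ge c_r\varepsilon^{1/r}$ with $c_r>0$. So (1.2) forces $1/r\ge1+1/s$ for all $s>1$, that is, $r\le1/2$.

b) Let $z_k=\varepsilon_0k^{-2}\chi\sin(kx_1)\mathbf e$, with $\varepsilon_0>0$ so small that $|Az_k|_\infty\le1$ for all $k$. Then (5.2) holds with $p=0$ and
$$u_{z_k}=Az_k=\varepsilon_0(\lambda+2\mu)\chi\sin(kx_1)\mathbf e+O(1/k).$$
Since $u_0=0$ and $\|z_k\|_{H^s}=O(k^{s-2})$ for $0\le s<2$, the claim follows. ∎

## 6. Moreau–Yosida Regularization

Theorem 7.10 of [T] gives weak convergence of the regularized controls as $\gamma\to0$, and [5, Prop. 2.4] gives strong convergence. The rates of Clason, Do and Pörner [3] concern scalar controls and assume a condition that excludes singular arcs. Applying Corollary 4.6 to translations gives a rate from the smoothness of the target alone.

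**Theorem 6.1.** Let $M$ be finite, let $r$ be the exponent from the proof of Theorem 5.3, and let $0<\sigma\le1$. Put $s=\sigma r/2$ and $\theta=s/(s+2)$. Let $\mathcal B\subset H^{2+\sigma}(\Omega,\mathbb R^m)$ be bounded, and write $u_z^\gamma$ for the solution of (1.1), extended by zero. There is $C$, independent of $c$, $\alpha$ and $\gamma\ge0$, such that for all $z,z'\in\mathcal B$:

a) $\|u_z^\gamma(\cdot+\xi)-u_z^\gamma\|_{L^2(\mathbb R^n)}\le C|\xi|^s$ for all $\xi\in\mathbb R^n$;

b) $\|u_z^\gamma-u_{z'}^\gamma\|_{L^2}\le C\|z-z'\|_{L^2}^\theta$;

c) $\|u_z^\gamma-u_z^0\|_{L^2}\le C(\gamma/\alpha)^{\theta/2}$.

*Proof.* a) The controls are uniformly bounded, so we may assume $|\xi|\le1$. Write $u=u_z^\gamma$. By (5.2), $Lp/\alpha+u=Az$ and $\|p/\alpha\|_{H^1}\le C$. On $U=\Omega\cap(\Omega-\xi)$ put
$$q=\big(p(\cdot+\xi)-p\big)/\alpha,\qquad w=u(\cdot+\xi)-u,\qquad F=(Az)(\cdot+\xi)-Az .$$

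By Lemma 5.2 and (F1), these functions satisfy the hypothesis of Corollary 4.6. Sobolev extension gives $\|q\|_{L^2(U)}+\|F\|_{L^1(U)}\le C|\xi|^\sigma$. Since $\delta_U=\min(\delta_\Omega,\delta_\Omega(\cdot+\xi))$, the integral of $\delta_U^{-\kappa r}$ over $U$ is bounded independently of $\xi$. Hence $\int_U|w|^2\le C|\xi|^{\sigma r}$. Outside $U$, the difference $u(\cdot+\xi)-u$ is supported in a set of measure at most $C|\xi|$. This proves a).

Now let $w$ be the difference in b) or c), and let $\varphi_t$ be a standard mollifier of radius $t\le1$. By a), $\|w-w*\varphi_t\|_{L^2}\le Ct^s$. On $\{\delta_\Omega>t\}$ we have $w*\varphi_t=A((Sw)*\varphi_t)$. The rest of $\Omega$ has measure at most $Ct$. Therefore
$$\|w\|_{L^2}\le C\big(t^s+t^{-2}\|Sw\|_{L^2}\big).$$
Optimising in $t$, and using the boundedness of $w$ if $\|Sw\|_{L^2}>1$, we get
$$\|w\|_{L^2}\le C\|Sw\|_{L^2}^\theta .$$

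In case b), the inequality $(z-z'-Sw,Sw)_{L^2}\ge0$ from the proof of Theorem 5.3 gives $\|Sw\|_{L^2}\le\|z-z'\|_{L^2}$. In case c), system (5.2) and the monotonicity of $\partial h$ give
$$\alpha\|Sw\|_{L^2}^2\le-\gamma\,(u_z^\gamma,w)_{L^2}\le C\gamma .$$
Both claims follow. ∎

## 7. Conclusion

For coercive systems with constant coefficients in two and three dimensions, and for any finite set of control values, we have proved the global Lipschitz estimate (1.2) for the control itself. It holds across singular arcs and uniformly along the Moreau–Yosida path. For zero costs it characterises polytopes among the compact convex control sets. For targets in $H^{2+\sigma}$, the same method yields fractional smoothness of the control and an algebraic regularization rate.

Several questions remain open. Our exponent $r$ is small and not explicit, while Theorem 5.7 only excludes $r>1/2$. The proof uses the embedding of $H^2$ into a Hölder space, so it does not cover $n\ge4$. Variable coefficients and parabolic state equations would each require a new version of Lemma 4.4.
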